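# Distributed Hypothesis Testing with Finite, Nearly Logarithmic, or Linear Communication: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a network of agents must communicate in order to learn which of several hypotheses contains the distribution of their signals. A finite amount is known to suffice when each hypothesis specifies every agent's likelihood exactly. Here, the hypotheses are sets of joint distributions, and signals may be correlated across agents. We first give a necessary and sufficient condition for almost sure learning with finitely many messages. We then prove a trichotomy for hypotheses that partition the positive distributions into locally closed semialgebraic sets. On every strongly connected network, the number of bits needed by time $t$ to learn at the centralized speed is finite, $\Theta(\log t/\log\log t)$, or $\Theta(t)$. An explicit criterion identifies the case, and also determines which links can be used sparsely or eventually left silent. Finally, for semialgebraic hypotheses that need not be exhaustive, we determine the cost up to logarithmic factors.

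## 1 Introduction

A sensor network that monitors its environment receives data forever, but would prefer not to transmit forever. Whether it can stop depends on the question it has been asked. It might have to identify one of several known operating modes, check that its sensors agree, or check that their noises are independent. We will see that these three tasks have very different costs, and that they represent all the possibilities within a broad class of problems.

Most work on *distributed hypothesis testing* and *social learning* assumes finitely many states with known likelihoods, and studies the rate of learning when beliefs are exchanged indefinitely [2]–[6]. Sparse and quantized exchanges were studied in [7], and infinite sets of states in [8]. Sundaram and Mitra [1] showed that, for finitely many known likelihoods, a process of elimination allows agents who know the network's diameter to learn the truth and then stop transmitting, almost surely. Their result raises three questions. (i) Which learning problems can be solved with a finite amount of communication? (ii) How much communication do the others need? (iii) Which links must carry it?

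Two other lines of work are close to these questions. For a single observer, Cover [9] and Dembo and Peres [10] studied which composite hypotheses can be decided with finitely many errors; see [11] for recent developments. Communication plays no role there. For a fixed horizon, Han [12] and Shalaby and Papamarcou [13] showed that zero-rate error exponents are attained by testing marginals, and [14], [15] determined the number of bits needed to estimate or test a correlation. We use an inequality from [14]. These results concern particular tests at a single horizon. To our knowledge, the three questions have not been answered for general hypotheses.

### Contributions of this paper

First, we answer question (i) for arbitrary sets of positive distributions on finite signal spaces. Finite communication suffices if and only if each hypothesis is covered by countably many closed "boxes" of marginals that avoid the other hypotheses (Theorem 1). The algorithm that achieves this needs no knowledge of the diameter.

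Second, and as our main result, we classify all exhaustive, locally closed, semialgebraic problems (Theorem 2). To learn at the centralized speed, the network pays one of exactly three costs.

| The correct answer is determined by | Bits needed by time $t$ |
|---|---|
| a finite-valued label of each agent's marginal | finite |
| the marginals, but not by any such labels | $\Theta(\log t/\log\log t)$ |
| the joint distribution, but not by the marginals | $\Theta(t)$ |

The lower bounds allow interaction, randomization, and the use of silence to convey information. We also give a necessary and sufficient condition for an assignment of these three budgets to bidirectional links to be feasible (Theorem 3).

Third, for uniformly positive semialgebraic hypotheses that need not be exhaustive, we show that the cost is $t^\kappa$ up to logarithmic factors, for an explicit rational $\kappa\in[0,1]$ (Theorem 4).

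### Notation and Terminology

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$. For $A\subseteq\mathcal V$, the *cut* $\partial A$ is the set of edges between $A$ and its complement, in either direction. We write $\|\cdot\|$ for the $\ell_1$ norm, $d(x,F)$ for the resulting distance from a point to a set, and $D(\cdot\|\cdot)$ for the KL-divergence. Logarithms are natural.

A set is *locally closed* if it agrees with its closure near each of its points. It is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following standard facts [19].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(F2)** A semialgebraic set has finitely many connected components and is a countable union of compact sets.
- **(F3)** For nonempty semialgebraic $Z$, we have $\dim(\overline Z\setminus Z)<\dim Z$. In particular, a semialgebraic set with empty interior is nowhere dense.
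- **(F4)** A nonempty semialgebraic set has a nonempty relatively open subset that is the image of an open cube, possibly of dimension zero, under a semialgebraic, $C^1$, bi-Lipschitz map.
- **(F5)** Witnesses of a semialgebraic existential statement can be chosen semialgebraically. A semialgebraic map on an open set is $C^1$ on a dense open subset.

## 2 Problem Formulation

The graph $\mathcal G$ is time-invariant and strongly connected. At each time-step $t\ge1$, agent $i$ observes a signal $s_{i,t}$ in a finite set $\mathcal S_i$. For $A\subseteq \mathcal V$, let $\mathcal S_A=\prod_{i\in A}\mathcal S_i$, and let $\mathcal P_A$ be the set of strictly positive distributions on $\mathcal S_A$. We omit the subscript when $A=\mathcal V$.

The marginal of $P\in\mathcal P$ on $A$ is $P_A$. For a partition $\mathcal A$ of $\mathcal V$ into blocks, let $P_{\mathcal A}=(P_A)_{A\in\mathcal A}$, and write $\pi(P)=(P_1,\dots,P_n)$. Note that $\|P_{\mathcal A}-Q_{\mathcal A}\|\le n\|P-Q\|$.

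**Assumption 1.** The hypotheses are finitely many disjoint nonempty sets $H_\theta\subseteq\mathcal P$, $\theta\in\Theta$. The vectors $(s_{1,t},\dots,s_{n,t})$ are i.i.d. over time, with an unknown distribution $P\in\mathcal H=\bigcup_\theta H_\theta$.

We write $f(P)=\theta$ when $P\in H_\theta$, and $\mathbb P_P$ for probabilities under $P$.

At each time-step, an agent observes its signal. On each outgoing edge, it then either stays silent or sends a nonempty finite binary string. It receives its incoming messages and announces a hypothesis $\hat\theta_{i,t}$. Its actions may be any measurable functions of the time, its signals and received messages so far, and a private sequence of fair coin flips. For $\mathcal F\subseteq\mathcal E$, let $N_{\mathcal F}(t)$ be the number of bits sent on $\mathcal F$ through time $t$, and let $N(t)=N_{\mathcal E}(t)$.

### Objective

**Definition 1.** An algorithm *learns* if, under every $P\in\mathcal H$, almost surely (a.s.) all agents announce $f(P)$ from some time on. It uses *finite communication* if $N(\infty)<\infty$ a.s. under every $P\in\mathcal H$. It is *fast* if it learns and there is a constant $K$ such that, for all $Q\in\mathcal H$, $\theta\in\Theta$, $i\in\mathcal V$ and $t\ge2$,

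$$
d(Q,H_\theta)\ge K\sqrt{\frac{\log t}{t}}\quad\Longrightarrow\quad \mathbb P_Q(\hat\theta_{i,t}=\theta)\le\frac1t. \tag{1}
$$

**Problem 1.** Determine when learning with finite communication is possible, and find the smallest growth of $N(t)$, in the worst case over $P$, among fast algorithms.

We record some elementary estimates. If $\hat P_m$ is the empirical distribution of the first $m$ signal vectors, then Hoeffding's inequality and a union bound give

$$
\mathbb P_P(\|\hat P_m-P\|\ge u)\le 2^{|\mathcal S|}e^{-mu^2/2}. \tag{2}
$$

If all entries of $Q$ are at least $\beta$, then $\chi^2(P\|Q)\le\|P-Q\|^2/\beta$. Hence, for any event $G$ determined by time $t$, the Cauchy–Schwarz and Pinsker inequalities give

$$
\mathbb P_P(G)^2\le \mathbb P_Q(G)\,e^{t\|P-Q\|^2/\beta},\qquad
\|P^{\otimes t}-Q^{\otimes t}\|\le\sqrt{2t/\beta}\,\|P-Q\|. \tag{3}
$$

The first inequality explains why (1) describes the centralized speed. Suppose $Q$ is within $o(\sqrt{\log t/t})$ of a fixed $P\in H_\theta$. Then even a learner who sees all the signals announces $\theta$ under $Q$ with probability $t^{-o(1)}$.

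**Lemma 1.** *Let $Q\in\mathcal P$, let $\mathcal A$ be a partition, and let $x\in\prod_{A\in\mathcal A}\mathcal P_A$. There is $Q'\in\mathcal P$ with $Q'_{\mathcal A}=x$ and $\|Q'-Q\|\le\|x-Q_{\mathcal A}\|$.*

*Proof.* Draw a sample from $Q$. Independently for each block $A$, apply the maximal-coupling channel from $Q_A$ to $x_A$. This channel alters the block with probability $\|Q_A-x_A\|/2$, and leaves each value unchanged with positive probability. The output distribution has the required properties. ∎

## 3 A General Result on Learning with Finite Communication

A *box* is a set of the form $\{P\in\mathcal P: P_i\in F_i\text{ for all }i\}$, where each $F_i$ is closed in $\mathcal P_i$.

**Theorem 1.** *Under Assumption 1, some algorithm learns with finite communication if and only if each $H_\theta$ is contained in a countable union of boxes, none of which meets another hypothesis.*

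For sufficiency, we list the nonempty boxes so that each appears infinitely often. Let the $k$-th box have sides $F_{i,k}$ and belong to the cover of $H_{\theta_k}$. Algorithm 1 combines elimination, as in [1], with enumeration, as in [9], [10].

> **Algorithm 1 (Sequential Elimination), at agent $i$**
>
> Initialize $k_i=1$. At each time-step $t$:
> 1. If the empirical distribution of $s_{i,1},\dots,s_{i,t}$ is farther than $t^{-1/3}$ from $F_{i,k_i}$, increase $k_i$ by one.
> 2. If the current value of $k_i$ has not been sent before, send it to all out-neighbors.
> 3. Replace $k_i$ by the maximum of $k_i$ and the received values.
> 4. Announce $\theta_{k_i}$.

*Proof. Sufficiency.* By (2) and the Borel–Cantelli lemma, there is a.s. a time $T$ after which each empirical marginal is within $t^{-1/3}$ of $P_i$. Choose an index $k^*$, larger than all the $k_i$ at time $T$, whose box contains $P$. No agent ever rejects $k^*$, so no $k_i$ ever exceeds it. The indices are nondecreasing, so they become constant and transmissions cease.

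Each agent sends its final index, so strong connectivity forces all final indices to equal a common $k$. Since $k$ is never rejected afterwards, $d(P_i,F_{i,k})=0$ for all $i$. Thus $P$ lies in box $k$, and $\theta_k=f(P)$.

*Necessity.* Fix an algorithm that learns with finite communication, and let $P\in H_\theta$. A *record* lists all messages ever sent, with their edges and times. There are countably many finite records. Hence, for some finite record $\tau$ and some $T$, the event

$$
E=\{\text{the record is }\tau,\text{ and all agents announce }\theta\text{ from time }T\text{ on}\}
$$

has positive probability under $P$.

Let $E_i$ be the event that agent $i$, when given the incoming messages of $\tau$, sends exactly the outgoing messages of $\tau$ and announces $\theta$ from time $T$ on. This event depends only on agent $i$'s signals and coins. Induction on time gives $E=\bigcap_iE_i$, which is the usual rectangle property of protocols [17].

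By Lévy's zero-one law, there are an integer $k$ and a value $w$ of the first $k$ signals and coins of all agents such that $\mathbb P_P(E\mid w)\ge1-\frac1{2n}$. For $p\in\mathcal P_i$, let $\varphi_i(p)$ be the probability of $E_i$ when agent $i$ starts with its part of $w$, and then receives i.i.d. signals from $p$ and fresh coins.

The event $E_i$ is a decreasing intersection of finite-horizon events, whose probabilities are polynomials in $p$. Thus $\varphi_i$ is upper semicontinuous, and

$$
F_i=\left\{p\in\mathcal P_i:\varphi_i(p)\ge1-\tfrac1{2n}\right\}
$$

is closed. The box with these sides contains $P$.

Let $Q$ be any distribution in this box. Whatever the correlations under $Q$, a union bound gives $\mathbb P_Q(E\mid w)\ge\frac12$. Positivity of $Q$ gives $\mathbb P_Q(w)>0$. So the agents settle on $\theta$ with positive probability under $Q$, and $Q$ cannot belong to another hypothesis. Finally, the box depends only on $(\theta,\tau,T,w)$, which ranges over a countable set. ∎

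In the setting of [1], we can take $F_{i,k}=\{l_i(\cdot\mid\theta_k)\}$, where $l_i$ is agent $i$'s likelihood function. Each agent then needs only its own likelihoods. This removes the assumption in [1] that the diameter is known, using integer messages in place of binary vectors.

## 4 Towards a Classification: Gaining Intuition

Until Section 8, we make the following additional assumption.

**Assumption 2.** The hypotheses partition $\mathcal P$, and each is semialgebraic and locally closed.

For example, any closed semialgebraic null hypothesis can be tested against its complement. Sets defined by a conjunction of polynomial equations and inequalities, strict or not, are also locally closed.

### 4.1 Which Questions Can Be Answered from Local Verdicts?

Suppose two agents toss coins with biases $p_1$ and $p_2$. To decide whether both biases exceed $\frac12$, each agent need only report changes in a binary verdict. To decide whether $p_1=p_2$, no finite set of verdicts will do, although the marginals determine the answer. To decide whether the tosses are independent, even the marginals are not enough. The next definition separates these cases, and allows groups of agents to act as one.

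**Definition 2.** We say that $f$ *factors through* a partition $\mathcal A$ if $f(P)$ depends only on $P_{\mathcal A}$. In that case, call $x,x'\in\mathcal P_A$ *equivalent* if $f(x,y)=f(x',y)$ for every choice $y$ of distributions for the other blocks. If each block has finitely many equivalence classes, then $f$ has *finite index over* $\mathcal A$.

By changing one block at a time, we see that the classes of the blocks determine $f$. Every $f$ has finite index over $\{\mathcal V\}$.

### 4.2 How Long Can the Agents Stay Silent?

Consider the question $p_1=p_2$, and suppose the answer is yes. At time $t$, the agents can agree on an estimate of the common bias with error about $t^{-1/2}$. Each can then check this estimate against its own data in silence. By (1), the estimate remains adequate until a time $t'$ with $\sqrt{\log t'/t'}\approx t^{-1/2}$, that is, $t'\approx t\log t$.

**Key Insight.** Each conversation extends the horizon by a polylogarithmic factor, so about $\log t/\log\log t$ conversations take place by time $t$. We will show that *every* problem determined by the marginals, but of infinite index, contains a comparison of this kind. Likewise, every problem not determined by the marginals contains a test for a small correlation.

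## 5 A Communication-Optimal Algorithm

A *budget* is a pair of edge sets $\mathcal E_{\rm lin}\subseteq\mathcal E_{\log}\subseteq\mathcal E$ such that, in each of the two sets, every edge lies on a directed cycle of that set. The empty set, $\mathcal E$, and any set of bidirectional links have this property.

Let $\mathcal A$ and $\mathcal B$ be the partitions of $\mathcal V$ into the components of $\mathcal E_{\rm lin}$ and $\mathcal E_{\log}$, respectively. These components are strongly connected, and $\mathcal A$ refines $\mathcal B$. An algorithm *respects* the budget if, a.s. under every $P$,

- each edge of $\mathcal E_{\rm lin}$ carries $O(t)$ bits by time $t$;
- each edge of $\mathcal E_{\log}\setminus\mathcal E_{\rm lin}$ carries $O(\log t/\log\log t)$ bits by time $t$;
- each remaining edge carries finitely many bits.

In this section, we suppose that $f$ factors through $\mathcal A$ and has finite index over $\mathcal B$.

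### 5.1 Components of the Algorithm

**Epochs.** Epoch $k$ consists of the time-steps $2^k<t\le2^{k+1}$. It uses only the first $m_k$ signals and a tolerance $\varepsilon_k$, where

$$
m_k=\left\lfloor\frac{2^k}{2n\sum_i|\mathcal S_i|}\right\rfloor,\qquad \varepsilon_k=\sqrt{k2^{-k}}.
$$

We abbreviate $\hat P_{m_k}$ to $\hat P^k$.

**Broadcasting.** We use the standard device of encoding a number in the time of a transmission [18]. To broadcast one of $J$ values over a strongly connected subgraph, reserve $J$ slots of $n$ time-steps each. The sender transmits one bit at the start of the appropriate slot. Every other agent relays it once, immediately after first hearing it. All agents in the subgraph learn the value, and each edge carries one bit. Unused slots cost nothing.

Broadcasting the first $m_k$ signals of all agents takes at most $2^{k-1}$ time-steps. An empirical distribution consists of a bounded number of counts, each having two digits in base $\lceil2^{k/2}\rceil$. Broadcasting it takes $O(2^{k/2})$ time-steps and $O(1)$ bits per edge.

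**Selection function.** Given finitely many disjoint labeled semialgebraic sets, use (F2) to list compact sets $C_1,C_2,\dots$ that cover their union, each contained in one of them. Let $\texttt{select}(z,r)$ be the label of the first $C_l$ with $d(z,C_l)\le r$, or an arbitrary label if there is none. For each $y$ in the union, there is $r_0(y)>0$ such that

$$
\|z-y\|\le r\le r_0(y)\quad\Longrightarrow\quad \texttt{select}(z,r)\text{ is the label of }y. \tag{4}
$$

Indeed, the finitely many sets preceding the first one that contains $y$ are at positive distance from $y$.

**Anchors and verdicts.** Each $A\in\mathcal A$ maintains an *anchor* $z_A$, an estimate of $P_A$ known throughout the block of $\mathcal B$ containing $A$. Monitoring such reference points locally is familiar from distributed stream monitoring [16].

For $B\in\mathcal B$, the class of $P_B$ depends only on $(P_A)_{A\subseteq B}$, because $f$ factors through $\mathcal A$. The classes therefore induce a finite semialgebraic partition of $\prod_{A\subseteq B}\mathcal P_A$. Let $\texttt{select}_B$ be its selection function, and write $z_B=(z_A)_{A\subseteq B}$.

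> **Algorithm 2 (Anchored Learning), in epoch $k\ge k_0$**
>
> 1. Within each $A\in\mathcal A$, the agents broadcast their first $m_k$ signals over $\mathcal E_{\rm lin}$ and compute $\hat P^k_A$.
> 2. If $k=k_0$ or $\|\hat P_A^k-z_A\|>\varepsilon_k$, a designated agent of $A$ sets $z_A=\hat P_A^k$ and broadcasts it over $\mathcal E_{\log}$.
> 3. Each $B\in\mathcal B$ computes the verdict $c_B=\texttt{select}_B(z_B,2n\varepsilon_k)$. If $k=k_0$ or the verdict has changed, a designated agent of $B$ broadcasts it over $\mathcal E$.
> 4. At the end of the epoch, all agents announce the hypothesis determined by $(c_B)_{B\in\mathcal B}$. They keep this announcement until the next epoch ends.

Here $k_0$ is large enough that a fixed schedule for these steps fits into every epoch $k\ge k_0$. Earlier announcements are arbitrary.

### 5.2 Analysis of the Algorithm

**Proposition 1.** *Under Assumptions 1 and 2, if $f$ factors through $\mathcal A$ and has finite index over $\mathcal B$, then Algorithm 2 is fast and respects the budget.*

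*Proof. Learning.* By (2) and the Borel–Cantelli lemma, a.s. for all large $k$,

$$
\|\hat P^k-P\|\le\eta_k:=2\sqrt{(\log k)/m_k}=o(\varepsilon_k).
$$

After Step 2, we then have $\|z_A-P_A\|\le2\varepsilon_k$ for each $A$. By (4), all verdicts are eventually correct. Thus the algorithm learns, and Step 3 sends finitely many bits.

*Communication.* Suppose an anchor is reset in a large epoch $k$, and next in epoch $k'$. Then

$$
\sqrt{k'2^{-k'}}<\eta_k+\eta_{k'}=O\Big(\sqrt{2^{-k}\log k}\Big).
$$

Hence $2^{k'-k}=\Omega(k/\log k)$, and so $k'-k\ge\frac12\log k$ for large $k$. The number of resets through epoch $k$ is therefore $O(\sqrt k+k/\log k)$. Each costs $O(1)$ bits, so Step 2 sends $O(\log t/\log\log t)$ bits by time $t$. Step 1 uses only $\mathcal E_{\rm lin}$, with at most one bit per edge per time-step.

*Speed.* Let the true distribution be $Q$. Suppose $\theta$ is announced at a time $t\in[2^{k+1},2^{k+2})$, so that it was computed in epoch $k$.

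Each $z_B$ lies in the closure of $\prod_{A\subseteq B}\mathcal P_A$, so the selection function finds a point $y_B$ of class $c_B$ within $2n\varepsilon_k$ of $z_B$. Any $Q'\in\mathcal P$ with $Q'_{\mathcal A}=(y_B)_B$ belongs to $H_\theta$. Lemma 1 gives

$$
d(Q,H_\theta)\le 3n^2\varepsilon_k+n\|\hat P^k-Q\|.
$$

Let $\delta=d(Q,H_\theta)\ge K\sqrt{\log t/t}$. For $K$ large, announcing $\theta$ requires $\|\hat P^k-Q\|\ge\delta/(2n)$. By (2), this has probability at most

$$
2^{|\mathcal S|}\exp\big(-m_k\delta^2/(8n^2)\big). \tag{5}
$$

Since $m_k=\Omega(t)$, this is at most $1/t$ for $K$ large. Enlarging $K$ makes (1) vacuous for $2\le t<2^{k_0+1}$. ∎

### 5.3 Discussion

Bound (5) is stronger than (1). A hypothesis at distance $\delta>0$ from the truth is rejected exponentially fast, with an exponent of order $\delta^2$. Our lower bounds will assume only (1). If anchors were written in binary instead of being encoded in time, Step 2 would send the same order of messages, each with $O(\log t)$ bits.

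## 6 Matching Lower Bounds

Both lower bounds need a direction along which one leaves a hypothesis at a linear rate. We find it with a sliding-ball argument, in the spirit of Bony's invariance theorem [20].

**Lemma 2.** *Let an open subset $O$ of a finite-dimensional normed affine space be partitioned into locally closed sets. Suppose a segment in $O$, parallel to $u$, meets two of them. Then there are a part $R$, a point $z\in R$, a direction $v\in\{u,-u\}$ and $c>0$ such that $d(z+hv,R)\ge ch$ for all small $h>0$. The point $z$ can be chosen arbitrarily close to the segment.*

*Proof.* Choose a point $z_0$ at which the part is not locally constant along the segment, and let $R$ be its part. Take $r>0$, as small as desired, such that the closed ball of radius $2r$ about $z_0$ lies in $O$ and meets $R$ in a closed set. Choose $w\notin R$ on the segment with $\|w-z_0\|<r$. Choose $\rho\in(0,r)$ such that the closed ball of radius $\rho$ about $w$ misses $R$.

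For $\sigma\in[0,1]$, let $B_\sigma$ be the closed ball with center $w+\sigma(z_0-w)$ and radius $\rho(1-\sigma/2)$. The ball $B_0$ misses $R$, while $B_1$ meets it. By compactness, there is a least $\sigma^*>0$ for which $B_{\sigma^*}$ contains a point $z\in R$. For $0<h\le\sigma^*$, the ball of radius $\rho h/2$ about $z+h(w-z_0)$ lies in $B_{\sigma^*-h}$, and hence misses $R$. ∎

### 6.1 When Is Linear Communication Necessary?

Let $e_s$ denote the indicator vector of $s\in\mathcal S$. A *swap across* $A$ is a vector

$$
u=e_{(a,b)}+e_{(a',b')}-e_{(a,b')}-e_{(a',b)},
$$

where $a\ne a'$ lie in $\mathcal S_A$ and $b\ne b'$ lie in $\mathcal S_{\mathcal V\setminus A}$.

**Lemma 3.** *The swaps across the blocks of a partition $\mathcal A$ span the space of vectors whose marginals on all blocks vanish.*

*Proof.* Each swap belongs to this space. Suppose a function on $\mathcal S$ is orthogonal to all the swaps. Then its increment when one block is changed does not depend on the other blocks. It is therefore a sum of functions of single blocks, and is orthogonal to the whole space. ∎

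We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [14, inequality (10)]. Suppose two parties observe i.i.d. pairs of uniform bits that agree with probability $(1+\rho)/2$. If $\mu_\rho$ is the distribution of the transcript of an interactive protocol, and $\mathsf H$ denotes entropy, then

$$
D(\mu_\rho\|\mu_0)\le\rho^2\,\mathsf H(\mu_\rho). \tag{6}
$$

Their statement is stronger, with the mutual information between the transcript and the inputs in place of the entropy. The reduction below also follows their idea of shifting a distribution by means of shared randomness.

**Lemma 4.** *Let all entries of $Q$ be at least $\beta>0$, and let $P=Q+hu$, where $u$ is a swap across $A$ and $|h|\le\beta$. Fix any algorithm, an edge set $\mathcal F\supseteq\partial A$, and an integer $1\le\nu\le t$. Let*

$$
G=\{N_{\mathcal F}(t)\le\nu,\ \hat\theta_{i,t}=\theta\}.
$$

*Then, for a constant $C_n$ depending only on $n$, the binary divergence satisfies*

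$$
D\big(\mathbb P_P(G)\,\|\,\mathbb P_Q(G)\big)\le C_n(h/\beta)^2\,\nu\log(et/\nu).
$$

*Proof.* Let $U$ be uniform on the four points of the swap. For some distribution $R$,

$$
Q=4\beta U+(1-4\beta)R,\qquad P=4\beta\Big(U+\frac{h}{4\beta}u\Big)+(1-4\beta)R.
$$

Two parties with shared randomness simulate $A$ and its complement. At each time-step, with probability $1-4\beta$ they use a shared sample from $R$. Otherwise, they use their own bits to choose between $a,a'$ and between $b,b'$, respectively. Correlation $0$ produces $Q$, and correlation $\rho=h/\beta$ produces $P$. The shared randomness also supplies the agents' coins.

For $t$ time-steps, the parties exchange the messages and silences on $\partial A$. They abort if the total length would exceed $\nu$. If they do not abort, they finally exchange $\hat\theta_{i,t}$ and their own contributions to $N_{\mathcal F}(t)$, capped at $\nu+1$. The transcript determines whether $G$ occurs.

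There are at most $2^\nu\binom{n^2t+\nu}{\nu}$ ways to place at most $\nu$ bits on the edges and time-steps. The abort position and the final exchange have polynomially many values in $t$. Thus the logarithm of the number of transcripts is at most $C_n\nu\log(et/\nu)$. Apply (6) for each value of the shared randomness, and then use convexity and data processing. ∎

**Proposition 2.** *Under Assumptions 1 and 2, suppose $f$ does not factor through a partition $\mathcal A$. Then there are $A\in\mathcal A$ and $P\in\mathcal P$ with the following property. For every fast algorithm, there is $\gamma>0$ such that $\mathbb P_P(N_{\partial A}(t)>\gamma t)\ge\frac12$ for all large $t$.*

*Proof.* Suppose $f$ were constant on every segment of $\mathcal P$ parallel to a swap across a block. By Lemma 3, it would be locally constant on each set of distributions with prescribed block marginals. These sets are convex, so $f$ would factor through $\mathcal A$, a contradiction.

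Lemma 2 therefore gives $P\in H_\theta$, a swap $u$ across a block $A$, and $c>0$ such that $d(P-hu,H_\theta)\ge ch$ for small $h>0$. Let $\beta=\frac12\min_sP(s)$. Given a fast algorithm, set

$$
h=\frac Kc\sqrt{\frac{\log t}{t}},\qquad Q=P-hu,\qquad G=\{N_{\partial A}(t)\le\lfloor\gamma t\rfloor,\ \hat\theta_{1,t}=\theta\}.
$$

For large $t$, Lemma 4 applies, and (1) gives $\mathbb P_Q(G)\le1/t$. Since $D(p\|q)\ge p\log(1/q)-\log2$,

$$
\mathbb P_P(G)\log t\le\log2+C_n\Big(\frac K{c\beta}\Big)^2\gamma\log(e/\gamma)\,\log t.
$$

For small enough $\gamma$, we get $\mathbb P_P(G)\le\frac14$ for all large $t$. The claim follows because $\mathbb P_P(\hat\theta_{1,t}=\theta)\to1$. ∎

### 6.2 Why Is There No Cost Between Finite and Nearly Logarithmic?

Suppose now that $f$ factors through a partition $\mathcal B$, but some block $B$ has infinitely many classes. Let

$$
X=\mathcal P_B,\qquad Y=\prod_{B'\ne B}\mathcal P_{B'},\qquad R_\theta=\{(x,y)\in X\times Y:f(x,y)=\theta\}.
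$$

The set $R_\theta$ is the preimage of $H_\theta$ under the map that forms product distributions. It is therefore semialgebraic and locally closed. The next lemma finds the comparison problem promised in Section 4.2.

**Lemma 5.** *There are $\theta\in\Theta$, $c>0$, a compact interval $I$ of positive length, and $C^1$ curves $x:I\to X$ and $y:I\to Y$ such that, for all $\lambda\le\lambda'$ in $I$,*

$$
(x(\lambda),y(\lambda))\in R_\theta,\qquad d\big((x(\lambda'),y(\lambda)),R_\theta\big)\ge c(\lambda'-\lambda). \tag{7}
$$

*Proof. Step 1: a manifold on which the class varies everywhere.* Let $Z_0=X$. Let $Z_{j+1}$ be the set of points of $Z_j$ at which the class, restricted to $Z_j$, is not locally constant. These sets are semialgebraic by (F1).

Each of the finitely many connected components of $Z_j\setminus Z_{j+1}$ lies in one class. Since there are infinitely many classes, no $Z_j$ is empty. If $Z_{j+1}$ has empty interior in $Z_j$, then (F3), applied to $Z_j\setminus Z_{j+1}$, gives $\dim Z_{j+1}<\dim Z_j$. This cannot hold for every $j$.

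Fix $j$ such that $Z_{j+1}$ has nonempty interior in $Z=Z_j$. Then $X\setminus Z$ is a finite union of sets $U_l$, each lying in one class. Choose a nonempty set $M\subseteq Z_{j+1}$ that is open in $Z$, such that

(a) each closure $\overline{U_l}$ either contains $M$ or is disjoint from it;

(b) $M=\phi(\Gamma)$ for an open cube $\Gamma$ and a map $\phi$ as in (F4).

To obtain (a), start from the interior of $Z_{j+1}$ in $Z$, and successively remove each $\overline{U_l}$ that does not contain the current set. Then shrink the set to obtain (b). No nonempty open subset of $M$ lies in one class, so $\Gamma$ has positive dimension.

*Step 2: leaving a hypothesis within $M\times Y$.* Every open subcube of $\Gamma$ contains two points with inequivalent images. By changing one coordinate at a time, we may assume that they differ in a single coordinate. For some fixed $y$, the function $f(\phi(\cdot),y)$ is then nonconstant on the segment joining them.

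Apply Lemma 2 in $\Gamma\times Y$, and use that $\phi$ is bi-Lipschitz. We obtain $v$ in the subcube, $y\in Y$, $\theta$, a signed coordinate vector $e$, and $c>0$ such that $(\phi(v),y)\in R_\theta$ and

$$
d\big((\phi(v+he),y),\ R_\theta\cap(M\times Y)\big)\ge ch\quad\text{for all small }h>0. \tag{8}
$$

*Step 3: the rest of $R_\theta$ is not nearby.* We claim that all points of $R_\theta$ sufficiently close to $(\phi(v),y)$ lie in $M\times Y$. Suppose not. Since $M$ is open in $Z$, there are an index $l$ and points $(x_k,y_k)\in R_\theta$, with $x_k\in U_l$, that converge to $(\phi(v),y)$.

As $U_l$ lies in one class, $U_l\times\{y_k\}\subseteq R_\theta$ for every $k$. Hence $\overline{U_l}\times\{y\}\subseteq\overline{R_\theta}$. By (a), $M\subseteq\overline{U_l}$, so $(\phi(v+he),y)\in\overline{R_\theta}$. Local closedness puts this point in $R_\theta$ for small $h$, contradicting (8). This proves the claim, so (8) holds with the distance taken to all of $R_\theta$.

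*Step 4: choosing a curve.* Let $W_{\theta,e}$ be the set of $v\in\Gamma$ for which there are $y$ and $c>0$ such that $(\phi(v),y)\in R_\theta$ and

$$
v+he\in\Gamma,\qquad d\big((\phi(v+he),y),R_\theta\big)\ge ch\qquad\text{for all }0<h<c.
$$

These finitely many sets are semialgebraic, and their union is dense in $\Gamma$ by Steps 2 and 3. By (F3), one of them has nonempty interior. By (F5), on some open cube inside it, the witnesses $y$ and $c$ can be chosen as $C^1$ functions of $v$.

Take a segment $v_0+\lambda e$, $\lambda\in I$, in this cube, whose length is less than the minimum of the witness $c$ along it. Let $x(\lambda)=\phi(v_0+\lambda e)$, and let $y(\lambda)$ be the corresponding witness. These curves satisfy (7). ∎

**Proposition 3.** *Under Assumptions 1 and 2, suppose $f$ factors through $\mathcal B$ and a block $B$ has infinitely many classes. For every fast algorithm, there is a distribution $P$, with independent blocks, under which*

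$$
\liminf_{t\to\infty}\frac{N_{\partial B}(t)}{\log t/\log\log t}\ge\frac1{10}\quad\text{a.s.}
$$

*This remains true if each message is counted as one bit, whatever its length.*

*Proof.* Take $\theta$ and the curves from Lemma 5. Let $P^{\lambda',\lambda}$ be the distribution with independent blocks whose marginals are $x(\lambda')$ and $y(\lambda)$. Write $\mathbb P_\lambda$ for probabilities under $P^{\lambda,\lambda}\in H_\theta$. By (7),

$$
d(P^{\lambda',\lambda},H_\theta)\ge c(\lambda'-\lambda)/n\qquad\text{for }\lambda\le\lambda'. \tag{9}
$$

Fix $i\in B$. For large $t$, set

$$
t'=\lceil t\log^9t\rceil,\qquad w=\frac{nK}{c}\sqrt{\frac{\log t'}{t'}},\qquad J=\lceil\log^2t\rceil,
$$

so that $w\sqrt t=O(\log^{-4}t)$. Let $E_t$ be the event that no message crosses $\partial B$ during $(t,t']$ and that $\hat\theta_{i,t'}=\theta$. We will show that

$$
\int_I\mathbb P_\lambda(E_t)\,d\lambda=O(\log^{-2}t). \tag{10}
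$$

Let $\tau$ range over the records of $\partial B$ through time $t$. By the rectangle property and independence of the two sides, the probability under $P^{\lambda',\lambda}$ that the record is $\tau$ and $E_t$ occurs has the form $a_\tau(\lambda')b_\tau(\lambda)$. Put $g_\lambda(\tau)=a_\tau(\lambda)b_\tau(\lambda)$.

We first show that a record can rarely lead to $E_t$ under two separated parameters, using the cut-and-paste argument of [21]. If $\lambda'\ge\lambda+w$, then

$$
\begin{aligned}
\sum_\tau\min\{g_\lambda(\tau),g_{\lambda'}(\tau)\}
&\le\sum_\tau\sqrt{a_\tau(\lambda')b_\tau(\lambda)}\,\sqrt{a_\tau(\lambda)b_\tau(\lambda')}\\
&\le\sqrt{\mathbb P_{P^{\lambda',\lambda}}(E_t)}\ \le\ t^{-1/2}.
\end{aligned} \tag{11}
$$

The second step is Cauchy–Schwarz, and the third follows from (9) and (1) at time $t'$.

On the other hand, nearby parameters produce almost the same records by time $t$. Consider points $\lambda_j=\lambda_0+jw$ of $I$, for $0\le j<J$, and let $\mu_j$ be the distribution of $\tau$ under $\mathbb P_{\lambda_j}$. The curve $P^{\lambda,\lambda}$ is Lipschitz and its entries are bounded away from zero. Thus (3) gives $\|\mu_j-\mu_0\|=O(Jw\sqrt t)$, uniformly in $\lambda_0$.

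Since $g_{\lambda_j}\le\mu_j$, for each record we have

$$
\sum_jg_{\lambda_j}\le\max_jg_{\lambda_j}+\sum_{j<l}\min\{g_{\lambda_j},g_{\lambda_l}\}
\le\mu_0+\sum_j|\mu_j-\mu_0|+\sum_{j<l}\min\{g_{\lambda_j},g_{\lambda_l}\}.
$$

Summing over records and using (11),

$$
\sum_{j<J}\mathbb P_{\lambda_j}(E_t)\le1+O(J^2w\sqrt t)+J^2t^{-1/2}=O(1).
$$

Divide $I$ into intervals of length $Jw$ and one shorter remainder. Integrating the last bound over $\lambda_0$ shows that each full interval contributes $O(w)$ to the integral in (10). The total is $O(1/J+Jw)$, which proves (10).

Now let $t_1$ be large, and let $t_{k+1}=\lceil t_k\log^9t_k\rceil$. Then $\log t_k=\Omega(k)$, so (10) gives $\int_I\sum_k\mathbb P_\lambda(E_{t_k})\,d\lambda<\infty$. Choose $\lambda$ for which the sum is finite.

Under $\mathbb P_\lambda$, a.s. only finitely many of the events $E_{t_k}$ occur. Also, agent $i$ a.s. announces $\theta$ from some time on. Consequently, all but finitely many windows $(t_k,t_{k+1}]$ contain a message across $\partial B$. For large $t$ and $t_k\le t$, we have $\log t_{k+1}-\log t_k\le10\log\log t$. Hence at least $(1-o(1))\log t/(10\log\log t)$ windows end by time $t$. ∎

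## 7 The Three Possible Costs of Learning

We can now prove our main result. Here, "finite index" refers to the partition into single agents.

**Theorem 2 (Trichotomy).** *Let $\mathcal G$ be strongly connected, and suppose Assumptions 1 and 2 hold. Exactly one of the following cases occurs.*

1. *The function $f$ depends only on the marginals and has finite index. Then some fast algorithm uses finite communication.*

2. *The function $f$ depends only on the marginals and does not have finite index. Then some fast algorithm has $N(t)=O(\log t/\log\log t)$ a.s. under every $P$. Every fast algorithm has $N(t)=\Omega(\log t/\log\log t)$ a.s. under some product distribution.*

3. *The function $f$ is not determined by the marginals. Then some fast algorithm has $N(t)=O(t)$. There is a distribution under which every fast algorithm has, for some $\gamma>0$ and all large $t$, $N(t)>\gamma t$ with probability at least $\frac12$.*

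*In cases 2 and 3, no algorithm learns with finite communication, however slowly it learns.*

*Proof.* For the upper bounds, apply Proposition 1 with $(\mathcal E_{\rm lin},\mathcal E_{\log})$ equal to $(\emptyset,\emptyset)$, $(\emptyset,\mathcal E)$ and $(\mathcal E,\mathcal E)$, respectively. The lower bounds are Propositions 3 and 2 for the partition into single agents.

For the last claim, we use Theorem 1. In case 3, two distributions in different hypotheses have the same marginals, so any box containing one contains the other. In case 2, any countable cover of $H_\theta$ by boxes places $P^{\lambda,\lambda}$ and $P^{\lambda',\lambda'}$ in one box for some $\lambda<\lambda'$. That box also contains $P^{\lambda',\lambda}$, which belongs to another hypothesis by (9). ∎

The same propositions determine where the communication must take place.

**Theorem 3 (Feasible budgets).** *Suppose Assumptions 1 and 2 hold, and consider a budget with partitions $\mathcal A$ and $\mathcal B$. Some fast algorithm respects the budget if and only if $f$ factors through $\mathcal A$ and has finite index over $\mathcal B$.*

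*The condition remains necessary if the three allowances are relaxed to unlimited, $o(t)$, and $o(\log t/\log\log t)$ bits, respectively.*

*Proof.* Sufficiency is Proposition 1. If $f$ does not factor through $\mathcal A$, Proposition 2 gives a cut $\partial A$ whose traffic is not a.s. $o(t)$. This cut contains no edge of $\mathcal E_{\rm lin}$, so the relaxed budget is violated.

If $f$ factors through $\mathcal A$, then it factors through the coarser partition $\mathcal B$. If its index over $\mathcal B$ is not finite, Proposition 3 applies to a cut $\partial B$. This cut contains no edge of $\mathcal E_{\log}$, so the relaxed budget is again violated. ∎

The distributions used in the lower bounds lie on the boundary of a hypothesis, but their neighbors are costly too. By (3), a distribution at small distance $\delta$ from one of them produces nearly the same behavior up to a time of order $\delta^{-2}$. With probability at least $\frac14$, it therefore incurs $\Omega(\log(1/\delta)/\log\log(1/\delta))$ bits in case 2, and $\Omega(\delta^{-2})$ bits in case 3.

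## 8 Allowing Hypotheses That Are Not Exhaustive

Prior knowledge may exclude some distributions, and other growth rates then become possible. We replace Assumption 2 by the following.

**Assumption 3.** Each $H_\theta$ is semialgebraic, and all distributions in $\mathcal H$ have entries at least $\beta$, for some $\beta>0$.

For $P\in H_\theta$, $L\ge1$ and $\varepsilon\in(0,1)$, define

$$
r_L(P,\varepsilon)=\min\Big\{1,\ \inf\big\{\|Q-P\|:\ Q\in\mathcal H,\ \|\pi(Q)-\pi(P)\|\le\varepsilon,\ d(Q,H_\theta)\ge L\varepsilon\big\}\Big\}.
$$

This is the distance to the nearest alternative that must be ruled out at accuracy $\varepsilon$, but that the marginals cannot rule out.

The function $r$ is semialgebraic in $(L,P,\varepsilon)$ and satisfies $\varepsilon\le r\le1$. A positive semialgebraic function of $\varepsilon$ is asymptotic, as $\varepsilon\to0$, to a positive multiple of a rational power of $\varepsilon$. Only finitely many powers occur in a semialgebraic family [22]. Thus $r_L(P,\varepsilon)=\Theta(\varepsilon^{\kappa_L(P)})$, and the following rational number in $[0,1]$ is well defined:

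$$
\kappa=\min_{L\ge1}\ \max_{P\in\mathcal H}\ \kappa_L(P).
$$

**Theorem 4.** *Under Assumptions 1 and 3, some fast algorithm has $N(t)=O(t^\kappa\log^3t)$ a.s. under every $P\in\mathcal H$. If $\kappa>0$, then for every fast algorithm there is $P\in\mathcal H$ such that $\mathbb P_P(N(t)>t^\kappa/\log^3t)\to1$.*

*Proof. Upper bound.* Fix a minimizing $L$. Use the epochs and broadcasts of Section 5, and the selection function for the sets $H_\theta$. In a large epoch $k$, put $\rho_m=\sqrt{2k/m}$ and $\varepsilon=n\rho_{m_k}$.

The agents first broadcast $\hat x=\pi(\hat P^k)$, using $O(1)$ bits. They then consider the sample sizes $m=k^2,2k^2,4k^2,\dots$, capped at $m_k$. For each size, they broadcast those of the first $m$ signals not yet sent in this epoch, and compute $\theta_m=\texttt{select}(\hat P_m,\rho_m)$. They stop and adopt $\theta_m$ as soon as

$$
Q\in\mathcal H,\quad\|\pi(Q)-\hat x\|\le\varepsilon,\quad\|Q-\hat P_m\|\le\rho_m\quad\Longrightarrow\quad d(Q,H_{\theta_m})\le2L\varepsilon. \tag{12}
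$$

This holds at $m=m_k$, since any such $Q$ is within $2\rho_m$ of the selected hypothesis.

By (2), the bounds $\|\hat P_m-P\|\le\rho_m$ hold for all these sizes, except with probability at most $k2^{|\mathcal S|}e^{-k}$. This is at most $2^{-k-2}$ for large $k$. When the bounds hold, (12) applies to $P$ itself. This proves (1) for a large enough $K$.

The bounds a.s. hold in all large epochs. Since $\rho_m\le\sqrt{2/k}$, property (4) then gives $\theta_m=f(P)$ for every size, so the algorithm learns. Moreover, each $Q$ considered in (12) has $\|\pi(Q)-\pi(P)\|\le2\varepsilon$ and $\|Q-P\|\le2\rho_m$. The agents therefore stop once $2\rho_m<r_L(P,2\varepsilon)$. Since $r_L(P,2\varepsilon)=\Omega(2^{-\kappa k/2})$, they stop with $m=O(k^2+k2^{\kappa k})$. Summing over epochs gives the bound.

*Lower bound.* Given a fast algorithm, choose $L\ge1$ with $K^2/(L^2\beta)\le\frac12$, and then $P\in H_\theta$ with $\kappa_L(P)\ge\kappa$. Set

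$$
\varepsilon=\frac KL\sqrt{\frac{\log t}{t}},\qquad\nu=\lfloor t^\kappa/\log^3t\rfloor,\qquad G=\{N(t)\le\nu,\ \hat\theta_{1,t}=\theta\}.
$$

For large $t$, there is a $Q$ as in the definition of $r_L(P,\varepsilon)$ with $\|Q-P\|=O(\varepsilon^\kappa)$. By (1), $\mathbb P_Q(G)\le1/t$. Lemma 1 gives $Q'$ with $\pi(Q')=\pi(P)$ and $\|Q'-Q\|\le\varepsilon$. By (3), $\mathbb P_{Q'}(G)^2\le t^{-1/2}$.

By Lemma 3, we can move from $P$ to $Q'$ along a fixed basis of swaps, in steps of size $O(\varepsilon^\kappa)$. For large $t$, all intermediate distributions have entries at least $\beta/2$. Lemma 4, with $\mathcal F=\mathcal E$, bounds the divergence for each step by $O(\varepsilon^{2\kappa}\nu\log t)=o(1)$. Pinsker's inequality gives $\mathbb P_P(G)\to0$. Since $\mathbb P_P(\hat\theta_{1,t}=\theta)\to1$, the result follows. ∎

## 9 Examples

**Known likelihoods.** Take the hypotheses of [1], namely $H_\theta=\{P:P_i=l_i(\cdot\mid\theta)\text{ for all }i\}$, and add the hypothesis "none of these". This problem has finite index. The network can therefore also detect that its likelihoods are wrong, at the centralized speed and with finite communication.

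**Faulty sensors.** Suppose $n\ge3$ agents have binary signals. If exactly one marginal is known to differ from the common value of the others, Theorem 1 shows that it can be identified with finite communication. It suffices to use boxes with rational endpoints in which the faulty agent's interval is disjoint from the others. In contrast, deciding whether all the marginals agree is in case 2 of Theorem 2. A network can thus fall silent after locating a fault, but cannot always do so while certifying that there is none.

**Misspecified models.** Following [4], suppose the agents seek the state that minimizes $\sum_iD(P_i\|l_i(\cdot\mid\theta))$. If the minimizer is known to be unique, the hypotheses are open conditions on the marginals, and Theorem 1 gives finite communication. Now take two states and award ties to the first. The answer is determined by the sign of $\sum_ig_i(P_i)$, where $g_i$ is affine and takes both signs whenever agent $i$ can distinguish the states. With two such agents the index is infinite, and the cost is $\Theta(\log t/\log\log t)$.

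**Different costs on different links.** With binary signals, consider testing whether the signals of agents 1 and 2 are independent and $P_2=P_3$. By Theorem 3, a budget is feasible exactly when agents 1 and 2 are connected in $\mathcal E_{\rm lin}$, and agents 2 and 3 are connected in $\mathcal E_{\log}$.

**Intermediate powers.** Let $P(a,b)=\frac14(1+xa+yab)$ for $a,b\in\{-1,1\}$ and $|x|,|y|\le\frac14$. For rational $q\in(0,1]$, take $H_1=\{x=|y|^{1/q}\}$ and $H_2=\{x=0,\ y\ne0\}$. The point $(0,y)$ has the same marginals as the origin, and is at distance $\Theta(|y|^{1/q})$ from $H_1$. Hence $\kappa_L=q$ at the origin. Every other point is separated from the opposing hypothesis, and has $\kappa_L=0$. So every rational exponent in $(0,1]$ occurs in Theorem 4, and exhaustiveness cannot be dropped from Theorem 2.

## 10 Conclusions and Extensions

We characterized the hypotheses that a network can learn with finitely many messages. For exhaustive, locally closed, semialgebraic problems, these are exactly the ones that reduce to finitely many local verdicts. All other such problems cost either $\Theta(\log t/\log\log t)$ or $\Theta(t)$ bits at the centralized speed, and the same criteria determine which links must bear the cost.

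Several questions remain. Our constants depend on the network and the signal spaces, and we have not addressed computational efficiency. The exact middle rate is tied to the confidence level in (1). For hypotheses that are not exhaustive, Theorem 4 does not separate the polylogarithmic rates when $\kappa=0$. It would also be of interest to extend Theorem 3 to budgets with one-way links that lie on no cycle, and to treat joint distributions with zero entries.
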